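# The semidefinite bisection bound on random graphs with unequal parts or a planted partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic value of the Poljak–Rendl bound for splitting the random graph $G(n,p)$ into parts of unequal, proportional sizes, when $np(1-p)\to\infty$. The answer is given by two scalar equations. The same equations govern the balanced relaxation in the planted bisection model, for diverging degree and any fixed signal strength above the detection threshold. There we obtain the value, the limiting form of every optimal solution, and the exact fraction of misclassified nodes. This proves the replica prediction of Javanmard, Montanari and Ricci-Tersenghi for the two-class problem.

For Gaussian weights we prove more. In both the unequal and the planted problem, the normalized value falls short of its limit by $\Theta(n^{-2/5})$, and every optimal solution has rank $\Theta(n^{2/5})$.

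## 1 Introduction

Let $A$ be the weight matrix of a graph on $n$ nodes, which is to be split into parts of sizes $n_1\le n_2$. Put $k=n_2-n_1$, and let $\mathcal E_n$ be the set of positive semidefinite matrices with unit diagonal. Poljak and Rendl [13] bounded the weight of such a cut from below by
$$\eta(A,k)=\min\{\tfrac14\langle A,J-X\rangle : X\in\mathcal E_n,\ \langle J,X\rangle=k^2\},$$
and proved that this equals an optimized eigenvalue bound. We ask what the bound and its optimal solutions look like on a typical instance.

For equal parts and no planted structure, the diagonal constraints do not affect the leading term [11]. They do affect it as soon as one direction is distinguished, either by the constraint $k\approx\kappa n$ or by a planted partition of strength $\tau>1$. These two problems are Lagrange duals of each other, and we solve them together.

For the planted problem, Javanmard, Montanari and Ricci-Tersenghi [9] predicted the answer by the non-rigorous replica and cavity methods. The threshold $\tau=1$ is known [11], and so is the error exponent as $\tau\to\infty$ [6]. We know of no earlier proof of the prediction at a fixed $\tau>1$.

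Section 2 introduces the limiting equations and proves the inequality that makes their solution optimal. In Section 3 we construct, for Gaussian weights, a primal and a dual solution whose values differ by $O(n^{3/5})$. In Section 4 we deduce the multiplicity of the optimal eigenvalue. Section 5 carries the leading-order results over to random graphs of diverging degree. The last section gives consequences for computation and lists what remains open.

**Notation.** The all-ones vector is $e$, and $J=ee^T$. The rows of a matrix $V$ are $v_i$, and $S[V]=\operatorname{tr}V^TSV$. Products and quotients of vectors, such as $\rho m$ and $x/\rho$, are taken coordinatewise. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1/n$ off the diagonal and $2/n$ on it. We put
$$\varepsilon=n^{-2/5}.$$

An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $D$, it fails with probability at most $n^{-D}$ for large $n$. We write $\tilde O(x)$ for a quantity that is at most $n^{\delta}x$ in absolute value w.o.p., for every fixed $\delta>0$. Constants in $O$, $\Theta$ and $\lesssim$ may depend on $\kappa$ or $\tau$. We use freely Gaussian concentration, the bound $\|W\|\le3$ (w.o.p.) for a GOE matrix, and the inequalities of Bernstein, Hanson–Wright and Grothendieck [14].

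## 2 The limiting equations

Let $\mu>0$, $0<q<1$, $r>0$ and $s=\sqrt{1-q}$. Let $f:\mathbb R\to(-1,1)$ be the inverse of $x\mapsto sx/\sqrt{1-x^2}+rx$. For $h\sim N(0,q)$ put
$$u=\mu+h,\quad m=f(u),\quad c=\sqrt{1-m^2},\quad \rho=s/c,\quad \chi=\mathbb E\rho^{-1},\quad b=\mathbb Ef'(u).$$
Thus $(\rho+r)m=u$. We call $(\mu,q,r)$ a *solution* if
$$\mathbb Em^2=q,\qquad r=\chi-b. \tag{1}$$
With a solution we associate
$$\kappa=\mathbb Em,\qquad \tau=\mu/\kappa,\qquad \Lambda=2qb+2(1-q)\chi .$$
For a solution we have $\rho\ge s$, $\mathbb E\rho^{-2}=1$ and $\chi\le1$. Gaussian integration by parts gives
$$\mathbb Ehm=qb,\qquad \mathbb E\rho m^2=\mu\kappa+q(b-r),\qquad \mathbb E\rho+\chi=\Lambda+\tau\kappa^2. \tag{2}$$

In this section we abbreviate $a=r/s$, $z=ac^3$ and $D=1+z$. The derivatives with respect to $u$ are
$$m'=\frac{c^3}{sD},\qquad c'=-\frac{mc^2}{sD},\qquad c''=\frac{m^2c^3(2-z)}{s^2D^3}-\frac{c^5}{s^2D^2}. \tag{3}$$
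In particular $0<f'<1/\rho$, so $\mathbb Ef'(u)^2<1$. Whenever $\mathbb Em^2=q$,
$$s(\chi-b-r)=\mathbb E\,\frac{cm^2-ac^2(m^2+z)}{D}. \tag{4}$$

**Lemma 2.1** *Every $\kappa\in(0,1)$, and every $\tau>1$, belongs to some solution.*

**Proof.** Fix $q$ and $a\ge0$. The quantity $\mathbb Em^2$ increases strictly to $1$ with $\mu$. At $\mu=0$ it is less than $q$, by $m^2\le u^2/(s^2+u^2)$ and Jensen's inequality. So the first equation of (1) defines a continuous function $\mu(q,a)>0$.

The right side of (4) is positive at $a=0$. For large $a$ we have $(m^2+z)/D\ge\frac12$, so it is at most $1-as^2/2<0$. Hence its zero set contains a connected set that crosses any given strip $q_0\le q\le q_1$. It remains to examine the two ends.

Let $q\to0$ along the zero set. By (4), $a^2\mathbb E[c^5/D]\le q$, so $a\to0$ and then $\mu\to0$. Therefore $\kappa\to0$ and $\kappa/\mu=\mathbb E\int_0^1f'(t\mu+h)\,dt\to1$.

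Let $q\to1$. Since $s^2=\mathbb Ec^2\ge\frac12\Pr(|u|\le s)$, we get $\mu\to\infty$. Therefore $\tau\to\infty$ and $\kappa\ge q-2\Pr(u<0)\to1$. □

The solution is unique in both cases (Corollary 3.1). The next inequality will exclude a negative eigenvalue of our dual matrix.

**Lemma 2.2** *For every solution there is a real $\lambda$ with $\mathbb E[(\mu-\lambda m)^2/\rho]<\mu\kappa$.*

**Proof.** Put $B=1-\mathbb E(m/\rho)'$. Using $\mu-rm=\rho m-h$, (2) and integration by parts, we find for $\lambda=r+t$ that
$$\mathbb E[(\mu-\lambda m)^2/\rho]=\mu\kappa+q^2\,\mathbb E(1/\rho)''-2tqB+t^2\,\mathbb E[m^2/\rho].$$
It therefore suffices to prove
$$\mathbb E(1/\rho)''\cdot\mathbb E[m^2/\rho]<B^2. \tag{5}$$
By (3),
$$s^2B=\mathbb E\Big[c^2\Big(1-\frac{2c^2-1}{D}\Big)\Big]=\mathbb E\,\frac{c^2(2m^2+z)}{D}.$$

*Case (i): $a\ge6$.* Since $2c^2-1\le c^3$, we have $(2c^2-1)/D\le1/(1+a)$, and so $B\ge6/7$. By Cauchy–Schwarz,
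$$\mathbb E(1/\rho)''=q^{-1}\mathbb E[(h^2/q-1)/\rho]\le q^{-1}\sqrt{2(1-\chi^2)}.$$
Also $\mathbb E[m^2/\rho]\le q\chi$, because $m^2$ increases and $1/\rho$ decreases with $|u|$. The left side of (5) is thus at most $\chi\sqrt{2(1-\chi^2)}\le1/\sqrt2<36/49$.

*Case (ii): $a\le6$.* Put
$$I=\mathbb E\frac{c^2(m^2+z)}D,\quad I_2=\mathbb E\frac{c^2m^2}D,\quad I_4=\mathbb E\frac{c^4m^2}D,\quad L=\mathbb E\frac{m^2c^3(2-z)}{D^3}.$$
Then $s^2B=I+I_2$ and $s^3\mathbb E(1/\rho)''\le L$. The vanishing of (4) gives $s\,\mathbb E[m^2/\rho]=a(I+I_4)$. Since $I\ge I_2$,
$$(I+I_2)^2\ge(I+I_4)(I+2I_2-I_4)\ge(I+I_4)(3I_2-I_4).$$
So it suffices to show $aL<3I_2-I_4$. This follows from the pointwise inequality
$$ac(2-z)/D^2<3-c^2,$$
which we now check. We may assume $z\le2$.

If $c^2>\frac12$, the left side is $z(2-z)/(c^2D^2)\le\frac23$. If $c^2\le\frac12$, its cube is $a^2z(2-z)^3/(1+z)^6$. The function $z(2-z)^3/(1+z)^6$ has its maximum on $[0,2]$ at $z=(7-\sqrt{45})/2$, where it is less than $0.42$. Finally $36\cdot0.42<(5/2)^3$. □

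**Remark 2.1** Equations (1), with $\mu=\tau\mathbb Em$, are those obtained heuristically in [9] for $\mathbb Z_2$ synchronization, written in a different form.

## 3 Bisection with Gaussian weights

Fix a solution of (1), let $W$ be a GOE matrix, and let $k=\kappa n+O(1)$. We consider two programs:
$$\max\{\langle W,X\rangle: X\in\mathcal E_n,\ \langle J,X\rangle=k^2\}, \tag{6}$$
$$\max\{\langle W+\tfrac{\tau}{n}J,X\rangle: X\in\mathcal E_n\}. \tag{7}$$
If the edge weights are independent $N(\bar a,1)$ variables, then $\eta(A,k)$ equals $\bar an_1n_2+\tilde O(n)$ minus $\sqrt n/4$ times the value of (6). Program (7) is the Gaussian planted problem, after the planted $\pm1$ vector has been switched to $e$.

**Theorem 3.1** *On a suitable probability space there is a vector $m\in\mathbb R^n$, with independent coordinates distributed as $f(u)$, such that the following hold w.o.p.*

*(i) The values of (6) and (7) are $n\Lambda+O(n^{3/5})$ and $n(\Lambda+\tau\kappa^2)+O(n^{3/5})$, respectively.*

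*(ii) Every optimal $X$ of either program satisfies $\|X-mm^T\|_F\lesssim n^{4/5}$.*

The proof needs six lemmas. The first constructs $m$ while revealing only $O(\log n)$ directions of $W$.

**Lemma 3.1** *There are $N=O(\log n)$ and a deterministic $\gamma\in\mathbb R^N$ with $|\gamma|^2=q$ for which $W$ can be realized as follows. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors, and let $\tilde W$ be an independent GOE matrix. There are orthonormal vectors $\varphi_1=e/\sqrt n,\varphi_2,\dots,\varphi_N$, depending only on the $g_j$, such that*
$$W=\Pi\tilde W\Pi+n^{-1/2}\sum_j(\varphi_jg_j^T+g_j\varphi_j^T)+\Xi,\qquad \Xi\Pi=0,\quad\|\Xi\|=\tilde O(n^{-1/2}). \tag{8}$$
*Here $\Pi$ projects onto the orthogonal complement of the $\varphi_j$. Moreover, the vectors $h=\sum\gamma_jg_j$, $m=f(\mu e+h)$ and $\hat m=\sqrt n\sum\gamma_j\varphi_j$ satisfy $|m-\hat m|=\tilde O(1)$.*

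**Proof.** For a Brownian motion $(B_t)$ put $\psi(t)=\mathbb E\big(\mathbb E[f(\mu+B_q)\mid B_t]\big)^2$. Then $\psi(0)=\kappa^2$, $\psi(q)=q$ and $b^2\le\psi'\le\mathbb Ef'^2<1$. So the sequence $q_0=0$, $q_j=\psi(q_{j-1})$ increases geometrically fast to $q$. Choose $N$ with $q-q_{N-1}\le n^{-4}$. Put $\gamma_j^2=q_j-q_{j-1}$ for $j<N$, and $\gamma_N^2=q-q_{N-1}$.

Working in one coordinate, let $F_j=\mathbb E[m\mid g_1,\dots,g_j]$. Then $\mathbb EF_j^2=q_{j+1}$ for $j<N$. Put $\Phi_1=1$ and
$$\Phi_j=(F_{j-1}-F_{j-2})/\sqrt{q_j-q_{j-1}}\qquad(2\le j\le N).$$
These functions are orthonormal, and $\Phi_j$ depends only on $g_1,\dots,g_{j-1}$. Since $f$ is Lipschitz and $\psi'\ge b^2$, we have $|\Phi_j|\lesssim1+|g_{j-1}|$. Also $m-\sum\gamma_j\Phi_j=\tilde O(n^{-2})$.

Apply the $\Phi_j$ coordinatewise. The resulting vectors have Gram matrix $nI+\tilde O(\sqrt n)$. So Gram–Schmidt gives $\varphi_j$ with $|\sqrt n\varphi_j-\Phi_j|=\tilde O(1)$, which proves the last assertion.

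Let $\Pi_j$ project onto the complement of $\varphi_1,\dots,\varphi_j$, and define
$$W=\Pi\tilde W\Pi+n^{-1/2}\sum_j\big(\varphi_j(\Pi_jg_j)^T+(\Pi_jg_j)\varphi_j^T+\sqrt2(\varphi_j^Tg_j)\varphi_j\varphi_j^T\big).$$
As $\varphi_j$ is determined by $g_1,\dots,g_{j-1}$, backward induction on $j$ and orthogonal invariance show that $W$ is GOE. Formula (8) follows because $\varphi_i^Tg_j$ is standard normal for $i\le j$. □

Let $u_i,c_i,\rho_i$ be the quantities of Section 2 formed from $h_i$. Our dual candidate is $y^*_i=\rho_i+\chi$. Put
$$S^*=\operatorname{Diag}(y^*)-W-\tfrac\tau nJ,\qquad H=\operatorname{Diag}(y^*)-\tilde W .$$
The two quadratic forms agree on the range of $\Pi$. By (8) we have $W[m]=2h^Tm+\tilde O(\sqrt n)$, so (1) and (2) give
$$S^*[m]=\tilde O(\sqrt n). \tag{9}$$

**Lemma 3.2** *Condition on the $g_j$. Let $U$ and $\Psi$ depend continuously on a parameter in a compact set, where $\Psi$ is real and $U$ is an $n\times d$ matrix with orthogonal columns $U_l$. Let $\Gamma_1,\dots,\Gamma_d$ be independent standard Gaussian vectors. Then*
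$$\mathbb E\max(\tilde W[U]+\Psi)\le\mathbb E\max\Big(2n^{-1/2}\sum_l|U_l|\,\Gamma_l^TU_l+\Psi\Big).$$
*The first maximum is within $\tilde O(n^{-1/2})\max\|U\|_F^2$ of its mean.*

**Proof.** For two such matrices $U,Z$, orthogonality of the columns gives
$$\|UU^T-ZZ^T\|_F^2\le\sum_l\|U_lU_l^T-Z_lZ_l^T\|_F^2\le2\sum_l\big||U_l|U_l-|Z_l|Z_l\big|^2 .$$
So the second process has the same means as the first and larger increment variances. The Sudakov–Fernique inequality [1, Theorem 2.2.3] then orders the expected maxima. The last statement is Gaussian concentration. □

**Lemma 3.3** *The least eigenvalues of $S^*$ and $H$ are at least $-\tilde O(n^{-1/2})$. Moreover, uniformly over $X\in\mathcal E_n$,*
$$\|X-mm^T\|_F^2/n\lesssim\langle S^*,X\rangle+\tilde O(\sqrt n). \tag{10}$$

**Proof.** For $H$, apply Lemma 3.2 to unit vectors $x$, using $\sum\rho_ix_i^2-2n^{-1/2}\Gamma_1^Tx\ge-n^{-1}\sum\Gamma_{1i}^2/\rho_i$. For $S^*$ we proceed in three steps.

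*Step 1: one column.* Fix $l$. Given $x\in\mathbb R^n$, put
$$\alpha_j=\varphi_j^Tx,\quad \beta=\frac{\gamma^T\alpha}{q\sqrt n},\quad \alpha'=\alpha-\sqrt n\beta\gamma,\quad \zeta=n^{-1/2}\Big(\sum_j\alpha'_jg_j+|\Pi x|\Gamma_l\Big).$$
Write $\approx$ for equality up to $\tilde O(n^{-1/2})|x|^2$, uniformly in $x$ and $l$. In $S^*[x]$, insert (8) and replace $\tilde W[\Pi x]$ by its comparison term from Lemma 3.2. The result is $\approx Q(x)$, where
$$Q(x)=\sum(\rho_i+\chi)x_i^2-2(\beta h+\zeta)^Tx-\tau(e^Tx)^2/n .$$

Since $\alpha'\perp\gamma$, the vector $\zeta$ lies in the span of $N$ fixed Gaussian vectors that are independent of $h$. Hence $\sum\zeta_i^2/\rho_i\approx\chi(|x|^2-nq\beta^2)$. For the same reason, the inner products of $\zeta/\rho$ with $e$, $h$ and $m$ are $\tilde O(1)|x|$. With $\bar x=x-\zeta/\rho$ we obtain
$$Q(x)\approx\sum\rho_i\bar x_i^2+\chi nq\beta^2-2\beta h^T\bar x-\tau(e^T\bar x)^2/n .$$

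Write $\bar x=\beta m+x'$. By Lemma 3.1, $m^Tx'=\tilde O(1)|x|$. Now expand. The coefficient of $\beta^2$ is $\tilde O(\sqrt n)$ by (2). The mixed term is $\approx2\beta(\rho m-h-\mu e)^Tx'=-2\beta r\,m^Tx'\approx0$. Therefore
$$Q(x)\approx\sum\rho_ix_i'^2-\tau(e^Tx')^2/n .$$
We have $\mu e^Tx'=(\mu e-\lambda m)^Tx'+\tilde O(1)|x|$. So Cauchy–Schwarz and Lemma 2.2 give a constant $\bar c>0$ with
$$Q(x)\ge\bar c\,|x-\beta m-\zeta/\rho|^2-\tilde O(n^{-1/2})|x|^2. \tag{11}$$
By Lemma 3.2 this proves the bound on the least eigenvalue of $S^*$.

*Step 2: many columns.* Let $d=\lfloor\sqrt n\rfloor$, and let $V$ be an $n\times d$ matrix with $\|V\|_F^2\le2n$. Rotate it so that $\Pi V$ has orthogonal columns, and apply (11) to each column. The numbers $\beta$ now form a vector $\beta\in\mathbb R^d$, and the vectors $\zeta$ form a matrix with rows $\zeta_i$. If $Q(V)$ is the sum over the columns, then
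$$\sum_i\big(|m_i\beta+\zeta_i/\rho_i|-1\big)^2\lesssim Q(V)+\sum_i(|v_i|-1)^2+\tilde O(\sqrt n). \tag{12}$$

The left side depends on $V$ only through $O(dN)$ parameters, namely $\beta$, the vectors $\alpha'$ and the column lengths of $\Pi V$. For fixed parameters its terms are independent. Also $\zeta_i\sim N(0,C)$ is independent of $u_i$, where $nC$ is the Gram matrix of the columns of $V-\hat m\beta^T$. Put
$$\Delta^2=\|C\|_F^2+\beta^TC\beta+(|\beta|^2-1)^2 .$$
Then $\Delta=O(1)$ and $\|VV^T-\hat m\hat m^T\|_F\lesssim n\Delta$.

Given $u_i$, the quantity $Y=|m_i\beta+\zeta_i/\rho_i|^2-1$ is a quadratic polynomial in Gaussian variables. Its mean and variance are
$$m_i^2(|\beta|^2-1)+c_i^2(s^{-2}\operatorname{tr}C-1)\qquad\text{and}\qquad 2\rho_i^{-4}\|C\|_F^2+4m_i^2\rho_i^{-2}\beta^TC\beta .$$
Hence $\mathbb E[Y^2\mid u_i]\gtrsim\Delta^2$ throughout at least one of the intervals $u_i\in[1,2]$ and $u_i\in[3,4]$. Gaussian quadratic polynomials satisfy $\mathbb EY^4\lesssim(\mathbb EY^2)^2$. So, by the Paley–Zygmund inequality, $|Y|\gtrsim\Delta$ with probability bounded away from zero.

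The left side of (12) is therefore $\gtrsim n\Delta^2$, except with probability $e^{-\Omega(n)}$. An $n^{-10}$-net of the parameters has $e^{o(n)}$ points. So w.o.p. this bound holds for all parameters, up to an additive error $1$. Lemma 3.2 now gives, uniformly in $V$,
$$\|VV^T-mm^T\|_F^2/n\lesssim S^*[V]+\sum_i(|v_i|-1)^2+\tilde O(\sqrt n).$$

*Step 3.* Given $X\in\mathcal E_n$, let the columns of $V$ be independent $N(0,X/d)$ vectors, and average the last inequality. We have $\mathbb EVV^T=X$ and $\mathbb E\sum(|v_i|-1)^2\le2n/d$. The event $\|V\|_F^2>2n$ has probability $e^{-\Omega(d)}$ and contributes negligibly. Jensen's inequality yields (10). □

For the primal solution we need the spectrum of $H$ near zero. Put $G(t)=\frac1n\operatorname{tr}(H+tI)^{-1}$.

**Lemma 3.4** *For fixed $t\in(0,1]$ and $K\ge2$, the following hold w.o.p., with constants independent of $t$ and $K$.*

*(i) $G(t)\ge\chi-O(\sqrt t)$.*

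*(ii) $H$ has $\gtrsim1/\varepsilon$ eigenvalues up to $25\varepsilon$, and $\lesssim K^{3/2}/\varepsilon$ eigenvalues up to $K\varepsilon$.*

**Proof.** Condition on the $g_j$. Let $\varepsilon\le t\le10$ and $R=(H+tI)^{-1}$. A bar denotes expectation over $\tilde W$ against a Lipschitz cutoff, equal to $1$ when $H\succeq-\frac\varepsilon4I$ and to $0$ unless $H\succeq-\frac\varepsilon2I$. By Lemma 3.3, the derivatives of the cutoff contribute less than any power of $1/n$.

On the convex set $H\succeq-\frac\varepsilon2I$ we have $\|R\|\le2/\varepsilon$. There, as functions of the underlying standard Gaussians, $\log R_{ii}$ is $O(n^{-1/10})$-Lipschitz and $\sqrt G$ is $O(n^{-2/5})$-Lipschitz. Integration by parts in the identity $(y_i^*+t)R_{ii}=1+(\tilde WR)_{ii}$ gives, up to a negligible error,
$$(y_i^*+t)\bar R_{ii}=1+\overline{GR_{ii}}+\overline{(R^2)_{ii}}/n .$$
By concentration, and since $(R^2)_{ii}\le2R_{ii}/\varepsilon$,
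$$1/\bar R_{ii}=y_i^*+t-\bar G+\tilde O(n^{-1/2})(1+\bar G).$$
The left side is positive, so $\bar G=O(1)$. Put $x=\chi+t-\bar G$. Then $\bar R_{ii}=1/(\rho_i+x_i)$ with $x_i=x+\tilde O(n^{-1/2})$. Average over $i$ the identity
$$\frac1{\rho_i+x_i}=\frac1{\rho_i}-\frac{x_i}{\rho_i^2}+\frac{x_i^2}{\rho_i^2(\rho_i+x_i)}.$$
As $\mathbb E\rho^{-1}=\chi$ and $\mathbb E\rho^{-2}=1$, we obtain
$$\frac1n\sum_i\frac{x_i^2}{\rho_i^2(\rho_i+x_i)}=t+\tilde O(n^{-1/2}).$$
Thus $x\ne0$ for all $t$ in the range. Since $x$ is continuous and positive at $t=10$, it is always positive. It follows that $x\lesssim\sqrt t$, which gives (i).

For $t=O(\varepsilon)$ it follows that $G(t)=\chi-(1+o(1))\sqrt{t/\mathbb E\rho^{-3}}$ w.o.p. Write the eigenvalues of $H$ as $\varepsilon\lambda_j$, and compare $t=\varepsilon$ with $t=K\varepsilon$:
$$\sum_j\frac1{(\lambda_j+1)(\lambda_j+K)}=\frac{1+o(1)}{\varepsilon\,(1+\sqrt K)\sqrt{\mathbb E\rho^{-3}}}.$$
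This gives the upper bound in (ii). For $\lambda_j>25$, the term with $K=2$ is at most twice the term with $K=25$. Since $2/6<1/(1+\sqrt2)$, the eigenvalues with $\lambda_j\le25$ supply a fixed fraction of the sum with $K=2$. Each of them contributes at most $1$, and the lower bound follows. □

**Lemma 3.5** *Let $\vartheta=s^2/8$ and $d\le n$. Uniformly over $n\times d$ matrices $V$ with $V^TV=(ns^2/d)I$,*
$$H[V]\ge\sum_i(\rho_i-\vartheta)(|v_i|-c_i)^2-O(n/d)-\tilde O(\sqrt n).$$

**Proof.** The comparison term of Lemma 3.2 is at most $2s\sum\xi_i|v_i|$, where $\xi_i^2=d^{-1}\sum_l\Gamma_{li}^2$. Put $\ell_i=|v_i|-c_i$. Since $\rho_ic_i=s$,
$$\rho_i|v_i|^2-2s\xi_i|v_i|-(\rho_i-\vartheta)\ell_i^2=sc_i(1-2\xi_i)+2s(1-\xi_i)\ell_i+\vartheta\ell_i^2 .$$
This is at least $sc_i(1-2\xi_i)-s^2(1-\xi_i)^2/\vartheta$. Now use $\mathbb E\xi_i\le1$, $\mathbb E(1-\xi_i)^2\le2/d$ and $s\sum c_i=\chi\|V\|_F^2+\tilde O(\sqrt n)$. □

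**Lemma 3.6** *W.o.p. there is a matrix $Z$ with row lengths $c_i$ such that $S^*[Z]\lesssim n\varepsilon$ and $\|Z\|^2\lesssim n\varepsilon$.*

**Proof.** By Lemma 3.4, the range of $\Pi$ contains a subspace of dimension $d=\Theta(1/\varepsilon)$ on which the form $H$ is at most $25\varepsilon$. Choose $U$ with columns in this subspace and $U^TU=(ns^2/d)I$. Then $S^*[U]=H[U]\lesssim n\varepsilon$.

Rescale the rows of $U$ to the lengths $c_i$, and call the result $Z$. By Lemma 3.5, the rows of $Z-U$ have $\rho$-weighted square sum $O(n\varepsilon)$. Both claims follow, because $0\preceq S^*+\varepsilon I\preceq O(1)\operatorname{Diag}(\rho)$. □

Put $V_0=(m\ \,Z)$ and $X_0=V_0V_0^T\in\mathcal E_n$. By (9) and Lemma 3.6,
$$S^*[V_0]\lesssim n\varepsilon,\qquad \langle J,X_0\rangle=\kappa^2n^2+O(n^2\varepsilon). \tag{13}$$

**Proof of Theorem 3.1.** Both programs are strictly feasible. So optimal dual solutions exist, and each gives a matrix
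$$S=\operatorname{Diag}(y)-W-\tfrac{\hat\tau}nJ\succeq0,\qquad SX=0 \tag{14}$$
for every optimal $X$. In (7) we have $\hat\tau=\tau$. In (6), $\hat\tau$ is the multiplier of the cardinality constraint. It is bounded, since the dual value $\sum y_i-\hat\tau k^2/n$ is at most $3n$, while $\langle S,J\rangle\ge0$ and $\operatorname{tr}S\ge0$.

The matrices $X$ and $X_0$ have the same diagonal. Evaluating $\langle S-S^*,X_0-X\rangle$ therefore gives
$$S[V_0]+\langle S^*,X\rangle=S^*[V_0]-(\hat\tau-\tau)\langle J,X_0-X\rangle/n. \tag{15}$$
In both programs the right side is at most $O(n\varepsilon)$, by (13). Both terms on the left are at least $-\tilde O(\sqrt n)$. Hence
$$S[V_0]=O(n\varepsilon),\qquad\langle S^*,X\rangle=O(n\varepsilon). \tag{16}$$
Now (ii) follows from (10). Part (i) follows from the identity
$$\langle W+\tfrac\tau nJ,X\rangle=\sum y_i^*-\langle S^*,X\rangle=n(\Lambda+\tau\kappa^2)+\tilde O(\sqrt n)-\langle S^*,X\rangle, \tag{17}$$
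which holds for every $X\in\mathcal E_n$. □

**Corollary 3.1** *The solution of (1) with a given $\kappa\in(0,1)$, or with a given $\tau>1$, is unique.*

**Proof.** The theorem applies to any solution. By (ii), the law of $m$ is the limiting empirical law of the suitably scaled and signed top eigenvector of $X$. So it is determined by $\kappa$, and also by $\tau$. This law determines $q=\mathbb Em^2$, then $\mu$ through $\Pr(m<0)$, and then $r$ through the median $f(\mu)$. □

**Remark 3.1** The conditioning in Lemma 3.1 is Bolthausen's [4], and its martingale form follows Montanari's incremental message passing [10]. Applying the Sudakov–Fernique inequality after such conditioning is an idea of Celentano [5]. The main new ingredients here are the stability inequality of Lemma 2.2 and the bound (10), whose error is of order $n^{1/2+o(1)}$.

## 4 Multiplicity of the optimal eigenvalue

Up to the factor $\sqrt n$, the matrix $S$ in (14) is the dual matrix $tJ+L-\operatorname{diag}(z)$ of [13], where $L$ is the Laplacian. So $\dim\ker S$ is the multiplicity of the optimized eigenvalue. The rank of $X$ plays the role of the size of an optimality certificate in [13].

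**Theorem 4.1** *Fix $\kappa\in(0,1)$ in (6), or $\tau>1$ in (7), and let $W$ be a GOE matrix. W.o.p. every optimal primal-dual pair satisfies*
$$n^{2/5}\lesssim\operatorname{rank}X\le\dim\ker S\lesssim n^{2/5}.$$
*Moreover, $\|X-mm^T\|_F=\Theta(n^{4/5})$. The values of (6) and (7) are $n\Lambda-\Theta(n^{3/5})$ and $n(\Lambda+\tau\kappa^2)-\Theta(n^{3/5})$.*

We first prove two facts about the dual solution. Put $\delta=y-y^*$ and $\omega_i=1+|y_i|+\rho_i$.

**Lemma 4.1** *W.o.p. the following holds. If $X\in\mathcal E_n$ and $S$ satisfy (14) with bounded $\hat\tau$, and $S[V_0]\le n\Delta$ with $\Delta\ge\varepsilon$, then*
$$\sum y_i^2\lesssim n,\qquad(\hat\tau-\tau)^2\lesssim\Delta,\qquad\sum\delta_i^2/\omega_i\lesssim n\Delta .$$

**Proof.** Write $X=VV^T$. Then $\operatorname{Diag}(y)V=(W+\frac{\hat\tau}nJ)V$, which gives the first bound. Thus $\sum\omega_i\lesssim n$.

If $0\preceq B\preceq O(1)\operatorname{Diag}(\omega)$, then $\|\operatorname{Diag}(\omega)^{-1/2}BV_0\|_F^2\lesssim B[V_0]$. Apply this to $S$ and to $S^*+\varepsilon I$, and subtract. Let $p_i$ be the rows of $V_0$, and let $\bar p=(\kappa,0)+O(\sqrt\varepsilon)$ be their mean. We get
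$$\sum_i\omega_i^{-1}\big|(\delta_i-\varepsilon)p_i-(\hat\tau-\tau)\bar p\big|^2\lesssim n\Delta .$$
The component of $\bar p$ orthogonal to $p_i$ has length $\kappa c_i+o(1)$. For half of the indices, $\omega_i$ is bounded and hence $c_i\gtrsim1$. This gives the second bound, and the third follows. □

The next lemma will exclude kernel vectors concentrated on few nodes.

**Lemma 4.2** *W.o.p. every optimal dual solution of (6) or (7) satisfies $y_i\ge\chi+2\vartheta$ for all $i$.*

**Proof.** By a union bound it suffices to treat $i=1$. We may assume $y_1\le2$. Let $w$ be the first row of $W$ without its diagonal entry. By (16) and Lemma 4.1, $|\hat\tau-\tau|\lesssim n^{-1/5}$.

For each multiple $\tau'$ of $n^{-3}$ within $n^{-1/6}$ of $\tau$, delete the first row and column of $W+\frac{\tau'}nJ$. Choose an optimal pair $X'=V'V'^T$, $S'$ for the resulting program of type (7), independently of $w$. Let $y'$ be its dual vector.

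Apply (15), (10) and Lemma 4.1 in order $n-1$, with $\Delta=O(n^{-1/6})$. They show that $X'$ is within $O(n^{11/12})$, in Frobenius norm, of a rank-one matrix of trace $(q+o(1))n$. They also show that $S'$ is within $o(n)$, in trace norm, of the corresponding matrix $H$. For a small constant $t>0$ put
$$x=(S'+tI)^{-1}w .$$
By Lemma 3.4(i) and the independence of $w$, w.o.p. for all $\tau'$,
$$\|x\|_\infty=\tilde O(n^{-1/2}),\qquad w^Tx\ge\chi-O(\sqrt t).$$

Let $X''$ be $X'$ with its top eigencomponent removed, and put $z=X''w/\sqrt{w^TX''w}$. Then $zz^T\preceq X''\preceq X'$. Hence $S'z=0$, $\|z\|_\infty\le1$ and $|z|^2\lesssim n^{11/12}$. By the Hanson–Wright inequality, $w^Tz=s+o(1)$.

Now take the $\tau'$ nearest to $\hat\tau$. Let $B\succeq0$ be $S$ without its first row and column. Up to an error of norm $n^{-3}$, we have $B=S'+\operatorname{Diag}(\delta')$ with $\delta'_j=y_j-y'_j$. Write $X=VV^T$, and let $V^-$ be $V$ without its first row. Since $SV=0$, we have $B[V^-]=S_{11}$. As $S'[V^-]\ge0$ and $S'[V']=0$, it follows that
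$$B[V']=\sum\delta_j'+o(1)\le S_{11}+o(1)\le2+o(1).$$
For a vector $\phi$ with $\|\phi\|_\infty\le1$, apply Cauchy–Schwarz in the form $B$ to $V'$ and $\operatorname{Diag}(\phi)V'$. This gives
$$\Big|\sum\delta'_j\phi_j\Big|\lesssim\Big(\sum(1+|y_j|)\phi_j^2\Big)^{1/2}+o(1).$$
Since $\sum y_j^2\lesssim n$, the right side is $o(1)$ for $\phi_j=x_j^2$ and for $\phi_j=x_jz_j$.

Put $\hat x=(1,x)$ and $\hat z=(0,z)$. We conclude that
$$S[\hat x]\le y_1-w^Tx+o(1),\qquad S[\hat z]\le B[V']\le2+o(1),\qquad \hat x^TS\hat z=-s+o(1).$$
As $S\succeq0$, we obtain $y_1\ge\chi-O(\sqrt t)+s^2/2-o(1)$. For small $t$ this exceeds $\chi+s^2/4$. □

**Proof of Theorem 4.1.** The matrix $X-mm^T$ has trace $(s^2+o(1))n$, so
$$\|X-mm^T\|_F^2\gtrsim n^2/(1+\operatorname{rank}X). \tag{18}$$
With Theorem 3.1(ii), this gives the lower bound on the rank.

For the upper bound, note that $\sum\delta_i^2/\omega_i\lesssim n\varepsilon$ by (16) and Lemma 4.1. Also, by Lemma 3.6,
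$$\sum\delta_ic_i^2=S[Z]-S^*[Z]+(\hat\tau-\tau)|Z^Te|^2/n\ge-O(n\varepsilon).$$
The matrix $\tilde S=H+\operatorname{Diag}(\delta)$ differs from $S$ by a matrix of rank at most $5N$.

Suppose $\dim\ker S\ge d+5N$, where $d=\lceil M/\varepsilon\rceil$ and $M$ is a large constant. The implied constants below do not depend on $M$. There is a $V$ with $\tilde SV=0$ and $V^TV=(ns^2/d)I$. Put $\ell_i=|v_i|-c_i$. By Lemma 3.5,
$$0=H[V]+\sum\delta_i(c_i+\ell_i)^2\ge\sum(y_i-\chi-\vartheta)\ell_i^2-2\sum|\delta_ic_i\ell_i|-O(n\varepsilon).$$
Put $T=\sum(1+y_i)\ell_i^2$. By Lemma 4.2, the first sum on the right is $\gtrsim T$. Since $\omega_ic_i^2\lesssim1+y_i$, the second sum is $\lesssim\sqrt{n\varepsilon T}$. Therefore $T\lesssim n\varepsilon$.

Split $V=V_1+V_2$, where $V_2$ keeps the rows with $\delta_i<-1$. On those rows $(1+y_i)c_i^2\lesssim1/\rho_i\lesssim\delta_i^2/\omega_i$, so the sum of $(1+y_i)|v_i|^2$ over them is $O(n\varepsilon)$. Since $\tilde SV=0$, we get $\tilde S[V_1]=\tilde S[V_2]\lesssim n\varepsilon$. Consequently
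$$H[V_1]\le\tilde S[V_1]-\sum\delta_ic_i^2+2\sum|\delta_ic_i\ell_i|+\sum\ell_i^2\lesssim n\varepsilon .$$

On the other hand, $V_1V_1^T\preceq(ns^2/d)I$, and its trace is $(1-o(1))ns^2$. By Lemma 3.4(ii), there is a $K\gtrsim M^{2/3}$ such that at most $d/4$ eigenvalues of $H$ lie below $K\varepsilon$. Hence
$$H[V_1]\ge\tfrac12ns^2K\varepsilon-\tilde O(\sqrt n).$$
For large $M$ this is a contradiction, which proves the upper bound.

Finally, (18) now gives $\|X-mm^T\|_F^2\gtrsim n^2\varepsilon$. Then $\langle S^*,X\rangle\gtrsim n\varepsilon$ by (10), and (17) gives the values. □

**Remark 4.1** The general bound on the rank of an extreme optimal solution is about $\sqrt{2n}$ [12]. For the problem with neither a cardinality constraint nor a signal, the exponent $2/5$ was predicted by Hastings [8] and by Aspelmeier and Moore [2]. Their balance between the width of an eigenspace and the cost of normalizing rows is behind Lemma 3.6. Rigorous results on optimal ranks in random max-cut relaxations are in [3] and [15]. In Theorem 4.1 the solution also has an eigenvalue of order $n$, and the optimal diagonal is asymptotically non-constant and correlated with $W$.

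## 5 Random graphs and planted bisection

In this section, all statements hold with probability tending to one.

**Theorem 5.1** *Let $A$ be the adjacency matrix of $G(n,p)$, where $np(1-p)\to\infty$. Let $k/n\to\kappa\in(0,1)$, and take the solution of (1) with this $\kappa$. Then*
$$\eta(A,k)=p\,n_1n_2-\big(\tfrac14\Lambda+o(1)\big)\sqrt{p(1-p)}\;n^{3/2}.$$

For the planted model, fix $\sigma\in\{\pm1\}^n$ with $e^T\sigma=0$. Join nodes $i$ and $j$ independently with probability $p+\sigma_i\sigma_j\tau\sqrt{p(1-p)/n}$.

**Theorem 5.2** *In the planted model, let $np(1-p)\to\infty$, fix $\tau>1$, and take the solution of (1) with this $\tau$. Then*
$$\eta(A,0)=\tfrac14pn^2-\big(\tfrac14(\Lambda+\tau\kappa^2)+o(1)\big)\sqrt{p(1-p)}\;n^{3/2}.$$
*Every optimal $X$ satisfies $\|X-xx^T\|_F=o(n)$ for a vector $x$ such that the empirical law of the $\sigma_ix_i$ tends to the law of $m$. In particular, the top eigenvector of $X$ has squared correlation $\kappa^2/q+o(1)$ with $\sigma$. Up to a global sign, its signs misclassify a fraction*
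$$\Pr\big(N(0,1)>\mu/\sqrt q\big)+o(1)$$
*of the nodes.*

Call a random symmetric matrix *admissible* if it is GOE, or if it has zero diagonal and independent centered entries that are uniformly $o(1)$ and have variance $(1+o(1))/n$. In both theorems, $W=(A-\mathbb EA)/\sqrt{np(1-p)}$ is admissible. For $\mathcal X\subset\mathcal E_n$, let $\mathcal X^\delta$ consist of the matrices in $\mathcal E_n$ within Frobenius distance $\delta n$ of $\mathcal X$.

**Lemma 5.1** *Let $W$ and $W'$ be admissible. Let $B$ be deterministic with entries $O(1/n)$, and let $\mathcal X\subset\mathcal E_n$ be deterministic, closed and nonempty. For every fixed $\delta>0$,*
$$\max_{\mathcal X}\langle W+B,X\rangle\le\max_{\mathcal X^\delta}\langle W'+B,X\rangle+\delta n .$$

**Proof.** By Bernstein's inequality and a union bound, $x^T(W+B)y=O(n)$ for all sign vectors $x,y$. Grothendieck's inequality then gives, for vectors in any Hilbert space,
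$$\Big|\sum(W+B)_{ij}\langle a_i,b_j\rangle\Big|\lesssim n\max|a_i|\max|b_j|. \tag{19}$$

Let $X=VV^T\in\mathcal X$. Let $\Gamma$ have $d$ columns and independent $N(0,1/d)$ entries, and let $U$ be $V\Gamma$ with its rows normalized. Corresponding rows of $U$ and $V\Gamma$ differ by $O(d^{-1/2})$ in $L^2(\Gamma)$. Hence
$$\mathbb E_\Gamma\langle W+B,UU^T-X\rangle=O(n/\sqrt d),\qquad\mathbb E_\Gamma\|UU^T-X\|_F^2=O(n^2/d).$$
By (19) the objective is always $O(n)$. So for a large constant $d$, some $UU^T\in\mathcal X^{\delta/2}$ loses at most $\delta n/4$. Round the rows of $U$ to a fixed fine net of the sphere. This reduces the problem, with total loss at most $\delta n/2$, to a deterministic family $\mathcal F\subset\mathcal X^\delta$ of $e^{O(n)}$ matrices.

The function $\theta^{-1}\log\sum_{\mathcal F}\exp(\theta\langle W+B,X\rangle)$ is within $O(n/\theta)$ of the maximum over $\mathcal F$. Its second and third derivatives in one entry are $O(\theta)$ and $O(\theta^2)$. Replacing the entries of $W$ by those of $W'$, one at a time, therefore changes its mean by $o(n)$ for fixed $\theta$. Finally, the maximum has variance $O(n)$ by the Efron–Stein inequality. □

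**Proof of Theorem 5.1.** For feasible $X$,
$$\langle A,J-X\rangle=4p\,n_1n_2+\sqrt{np(1-p)}\,\langle W,J-X\rangle,$$
and $\langle W,J\rangle=o(n)$. Apply Lemma 5.1 in both directions, with a GOE matrix, to $\mathcal X=\{X:|\langle J,X\rangle-\kappa^2n^2|\le\delta n^2\}$.

By (17) and Lemma 3.3, every feasible $X$ has $\langle W,X\rangle\le(\Lambda+O(\delta))n$. By Theorem 3.1, some $X\in\mathcal X^\delta$ has $\langle W,X\rangle\ge(\Lambda-O(\delta))n$. Mixing this $X$ with $J$ or $I$, with weight $O(\delta)$, makes it feasible at cost $O(\delta n)$. Let $\delta\to0$. □

**Proof of Theorem 5.2.** After switching by $\sigma$, the task is to maximize $\langle W+\frac\tau nJ,X\rangle$ over $X\in\mathcal E_n$ with $X\sigma=0$. The upper bound $n(\Lambda+\tau\kappa^2+o(1))$ follows from Lemma 5.1 and Theorem 3.1.

In the Gaussian model $\sigma^TX_0\sigma=o(n^2)$, because the $m_i$ are independent and identically distributed and $\|Z\|^2=o(n)$. So Lemma 5.1 gives an $X\in\mathcal E_n$ within $O(\delta n)$ of the upper bound, with $\sigma^TX\sigma=O(\delta n^2)$.

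Put $P=I-\sigma\sigma^T/n$. Passing from $X$ to $PXP$ moves every Gram vector by $O(\sqrt\delta)$. The matrix $P\operatorname{Diag}(a)P$ has diagonal entries $(1-2/n)a_i+n^{-2}\sum a_j$. So there are nonnegative $\theta,a_i=O(\sqrt\delta)$ for which $(1-\theta)PXP+P\operatorname{Diag}(a)P$ is feasible. By (19) the loss is $O(\sqrt\delta\,n)$. This proves the formula for the value.

Let $\mathcal G$ be the set of $x\in[-1,1]^n$ whose empirical law is within Lévy distance $\delta$ of the law of $m$. Let $\mathcal X$ be the set of $X\in\mathcal E_n$ with $\|X-xx^T\|_F\ge2\delta n$ for all $x\in\mathcal G$. In the Gaussian model, (10) and (17) show that every matrix in $\mathcal X^\delta$ loses $\gtrsim\delta^2n$. Apply Lemma 5.1 with a tolerance much smaller than $\delta^2$. It follows that no optimal solution for the graph lies in $\mathcal X$.

This proves the assertion about $x$. The statements about the eigenvector follow, because $xx^T$ has spectral gap $(q+o(1))n$ and $m$ has no atom at zero. □

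**Remark 5.1** The use of Grothendieck's inequality for sparse graphs is due to Guédon and Vershynin [7]. Rank reduction followed by entrywise replacement is the scheme of Montanari and Sen [11].

## 6 Computational aspects

For Gaussian weights, Theorem 4.1 shows that a factorization $X=VV^T$ needs $\Theta(n^{2/5})$ columns to represent an optimal solution. This is so for every fixed $\kappa\in(0,1)$, and for every fixed signal strength $\tau>1$, however large. By (10), (17) and (18), restricting to $d=o(n^{2/5})$ columns costs $\gtrsim n/d$ in (6) and (7). An eigenvalue optimization method meets an eigenspace of dimension $\Theta(n^{2/5})$ at the optimum.

Three questions remain outside our proofs. The rank and the second-order term are established only for Gaussian weights. Theorems 5.1 and 5.2 do not cover bounded average degree. Finally, $\kappa$ and $\tau$ are fixed, so we do not describe how the rank decreases when $n_1=o(n)$ or when $\tau$ grows towards the exact recovery threshold.
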